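# Outer functions that allow epi-closed inner functions in the generalized Moreau-Rockafellar formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka proved two Moreau-Rockafellar formulae for $(f+g\circ h)^*$, a coupled and a separated one, when $h$ is star $C$-lower semicontinuous. We ask for which outer functions $g$ it suffices that $h$ be $C$-epi-closed. For the separated formula we give a necessary and sufficient condition in every ordered separated locally convex space. For the coupled formula we do so when $g$ is continuous at a point of its domain or is defined on a separable Fréchet space. Explicit criteria follow in finite dimensions and in Banach spaces ordered by $\{0\}$ or by a cone with a weakly compact base. For the separated formula they are also obtained for the usual orders of $\mathbb R^{\mathbb N}$ and of separable $L^p$ spaces over a probability measure, $1<p<\infty$. A Banach space ordered by $\{0\}$ turns out to be reflexive exactly when the two formulae admit the same outer functions with non-open domain.

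**Keywords:** conjugate functions, Moreau-Rockafellar results, composed convex functions, epi-closedness, weak local compactness

**AMS Subject Classification:** 90C25; 49N15; 46B10

## 1. Introduction

This paper concerns the topological hypothesis in two formulae of Boţ, Grad and Wanka [4]. Let $X$ and $Y$ be separated locally convex spaces and $C\subseteq Y$ a closed convex cone. Let $f$ and $g$ be proper convex lower semicontinuous functions on $X$ and $Y$, with $g$ $C$-increasing, and let $h$ be a $C$-convex function such that $f+g\circ h$ is proper. If $h$ is star $C$-lower semicontinuous, then by [4, Theorems 3.1 and 3.5] one has the *coupled formula*
$$(f+g\circ h)^*=\operatorname{cl}\Big(\inf_{\lambda\in C^*}\{g^*(\lambda)+(f+(\lambda h))^*\}\Big)\tag{1}$$
and the *separated formula*
$$(f+g\circ h)^*=\operatorname{cl}\Big(\inf_{\lambda\in C^*}\{g^*(\lambda)+f^*\Box(\lambda h)^*\}\Big).\tag{2}$$
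For two outer functions, the indicator of $-C$ and the supremum on $\mathbb R^T$, formulae of this kind are obtained in [4] with inner functions that are only $C$-epi-closed. Our aim is to find how far these two cases extend.

We say that $g$ has $(MR_1)$, respectively $(MR_2)$, if (1), respectively (2), holds for all $X$, $f$ and $h$ as above with $h$ merely $C$-epi-closed. We prove that $(MR_2)$ is equivalent to a Helly-type property of the sublevel sets of $g$. If $g$ is continuous at a point of its domain, $(MR_1)$ is equivalent to the same property localized at the supporting hyperplanes of the domain. For all other $g$ on a separable Fréchet space, $(MR_1)$ and $(MR_2)$ coincide.

We then evaluate these conditions in special cases. In a Banach space ordered by $\{0\}$ or by a cone with a weakly compact base, $(MR_2)$ amounts to weak local compactness of the sublevel sets together with a recession condition. If this space is reflexive, $(MR_1)$ adds only the functions with open domain. In every nonreflexive Banach space ordered by $\{0\}$ it adds more. We also treat the usual positive cones of $\mathbb R^{\mathbb N}$ and of separable $L^p$ spaces, $1<p<\infty$.

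Epi-closed inner functions were considered in [3], under regularity conditions on the whole triple $(f,g,h)$. In Euclidean spaces, conditions for closedness of compositions and for the conjugate formula are studied in [5], and the $C$-epigraph in [7]. Vielma [9] obtains (1) there under the assumption that the perturbation function is closed. We know of no earlier publication giving conditions on $g$ alone that are both necessary and sufficient.

Some of our tools are classical. The use of local compactness as a sufficient condition goes back to Dieudonné [6], and related asymptotic properties of convex sets are studied in [8]. The selection of basic sequences in Lemma 2.2 is the argument of Mazur, Kadec and Pełczyński (cf. [1, Section 1.5]).

## 2. Preliminaries

We use the notation of [4]. Dual spaces carry their weak* topologies unless a norm is mentioned, $C^*$ is the dual cone, and $\delta_U$ and $\sigma_U$ are the indicator and support functions of $U$. The function $h$ takes values in $Y\cup\{\infty_Y\}$, with $g(\infty_Y)=\langle\lambda,\infty_Y\rangle=+\infty$ for $\lambda\in C^*$. It is star $C$-lower semicontinuous if all functions $(\lambda h)=\langle\lambda,h(\cdot)\rangle$, $\lambda\in C^*$, are lower semicontinuous. It is $C$-epi-closed if $\operatorname{epi}_C(h)=\{(x,y)\in X\times Y:y\in h(x)+C\}$ is closed.

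Throughout, $g$ is proper, convex, lower semicontinuous and $C$-increasing. An *inner function* is a proper, $C$-convex and $C$-epi-closed function on some separated locally convex space.

Write $S_r=\{y\in Y:g(y)\le r\}$. All nonempty sets $S_r$ have the same recession cone, denoted by $\operatorname{rec}(g)$. A *support functional* is a nonzero $\mu\in Y^*$ that attains its supremum on $\operatorname{dom}(g)$. Such a $\mu$ lies in $C^*$, because $\operatorname{dom}(g)-C=\operatorname{dom}(g)$. If $Y$ is a Fréchet space, the core and the interior of $\operatorname{dom}(g)$ coincide and $g$ is continuous there (cf. [10]).

Put $F=f+g\circ h$ and
$$\Phi_1(x,y)=f(x)+g(h(x)-y),\qquad \Phi_2(x,y,z)=f(x+z)+g(h(x)-y).$$
Let $\omega$ stand for the perturbation variable, $y$ or $(y,z)$. The function under the closure in formula $(k)$, $k=1,2$, is $\eta_k=\inf_{\omega^*}\Phi_k^*(\cdot,\omega^*)$, and $F^*\le\eta_1\le\eta_2$. These calculations from [4] use no semicontinuity. In particular $(MR_2)$ implies $(MR_1)$.

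**Lemma 2.1:** *Let $F$ be proper and $k\in\{1,2\}$.*

(a) *If $\Phi_k$ is lower semicontinuous at every point $(x,0)$, then $(k)$ holds.*

(b) *If $g$ is continuous at $h(x_0)$ for some $x_0\in\operatorname{dom}(F)$, then (1) holds.*

(c) *If $F$ is lower semicontinuous and some net $(x_i,\omega_i)\to(\bar x,0)$ satisfies $\Phi_k(x_i,\omega_i)\le r<F(\bar x)$, then $(k)$ fails.*

**Proof:** By [4, Theorem 2.2], every proper convex lower semicontinuous $\Phi$ with $\Phi(\cdot,0)\not\equiv+\infty$ satisfies $(\Phi(\cdot,0))^*=\operatorname{cl}(\inf_{\omega^*}\Phi^*(\cdot,\omega^*))$. For (a), apply this to $\operatorname{cl}(\Phi_k)$, which is finite somewhere and hence proper.

In (b), $\Phi_1(x_0,\cdot)$ is finite and continuous at $0$. The classical duality theorem [10, Theorem 2.7.1], which does not require lower semicontinuity in this case, gives $F^*=\eta_1$.

In (c), Young's inequality gives in the limit $\eta_k\ge\langle\cdot,\bar x\rangle-r$. Formula $(k)$ would therefore imply $F(\bar x)=F^{**}(\bar x)\le r$. □

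The next two lemmas are used only in Section 4.2. Recall that a basic sequence has no nonzero weak cluster point.

**Lemma 2.2:** *Let $A_1\supseteq A_2\supseteq\dots$ be subsets of the unit sphere of a Banach space $Z$. Let $\zeta\in Z^{**}$ lie in the weak\* closure of each $A_k$, and suppose that $\zeta=0$ or $\zeta\notin Z$. Then there is a basic sequence $(a_k)$ with $a_k\in A_k$ for all $k$.*

**Proof:** The distance $\gamma$ from $\zeta$ to the unit sphere of $Z$ is positive. Given $a_1,\dots,a_{k-1}$, put $G=\operatorname{span}\{\zeta,a_1,\dots,a_{k-1}\}$ and $\varepsilon=4^{-k}$. Choose finitely many unit vectors $\nu\in Z^*$ with $\max_\nu\langle\nu,u\rangle\ge(1-\varepsilon)\|u\|$ on $G$. Then choose $a_k\in A_k$ with $|\langle\nu,a_k-\zeta\rangle|\le\varepsilon\gamma$ for each of them. Distinguishing whether $|s|\gamma\ge2\|u\|$ or not, we get
$$\|u+s(a_k-\zeta)\|\ge(1-3\varepsilon)\|u\|\qquad\forall u\in G\ \ \forall s\in\mathbb R.$$
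Thus $(a_k-\zeta)$ is basic, which settles the case $\zeta=0$.

If $\zeta\notin Z$, this sequence stays basic when $\zeta$ is put in front of it. The identity
$$\sum s_ka_k=\Big(\sum s_k\Big)\zeta+\sum s_k(a_k-\zeta)$$
then bounds $\|\sum s_k(a_k-\zeta)\|$ by a fixed multiple of $\|\sum s_ka_k\|$. For the reverse bound, take $\psi\in Z^{***}$ vanishing on $Z$ with $\psi(\zeta)=1$, and note that $\sum s_k=-\psi(\sum s_k(a_k-\zeta))$. So $(a_k)$ is equivalent to a basic sequence. □

For a Banach space $Y$, give $Z=Y\times\mathbb R$ the sum norm and put $\hat y=(y,1)/(1+\|y\|)$. Call $(y_n)$ *affinely basic* if $((y_n,1))$ is basic in $Z$.

**Lemma 2.3:** *A nonempty closed convex subset $S$ of a Banach space is weakly locally compact if and only if it contains no affinely basic sequence. In that case its bounded subsets are relatively weakly compact.*

**Proof:** Suppose that there is no such sequence. By Lemma 2.2, the weak closure $A$ of $\{\hat y:y\in S\}$ is weakly compact and misses $0$. Hence $1+\|y\|\le p(y,1)$ on $S$ for some weakly continuous seminorm $p$. The weakly closed sets $\{y\in S:p(y,1)\le m\}$ lie in $[0,m]\cdot\Pr_Y(A)$, so they are weakly compact. This proves weak local compactness and the last assertion.

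Conversely, after a translation, let $0\in S$ and let $K=\{y\in S:p(y)\le1\}$ be weakly compact for a weakly continuous seminorm $p$ on $Y$. For $y\in S$, the vector $(y,1)/(1+p(y))$ lies in $\{(u,t)\in K\times[0,1]:p(u)+t=1\}$. This set is weakly compact and misses $0$, so it contains no basic sequence. □

## 3. Moreau-Rockafellar results for epi-closed inner functions

Consider a system $\Sigma$ of inequalities
$$\langle\lambda_j,y\rangle\ge\xi_j,\qquad j\in J,$$
where $\lambda_j\in Y^*$ and $\xi_j\in\mathbb R$, and denote its solution set by $P(\Sigma)$. Call $\Sigma$ *admissible* if the associated homogeneous system has solution set $C$, and $P(\Sigma)$ is empty or a translate of $C$. All $\lambda_j$ then belong to $C^*$.

An admissible system is an *obstruction* at level $r$ if each finite subsystem has a solution in $S_r$, while the whole system has none in $S_r$. It is a *boundary obstruction* if, for some support functional $\mu$, it includes the inequalities
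$$\langle\mu,y\rangle\ge\sigma_{\operatorname{dom}(g)}(\mu)-\varepsilon,\qquad\varepsilon>0.\tag{3}$$
These notions depend only on $Y$, $C$ and $g$.

A *witness* of an obstruction is a net in $S_r$ that satisfies each inequality eventually. There is always one indexed by the pairs $i=(J_i,n_i)$ with $J_i\subseteq J$ finite and $n_i\in\mathbb N$. We use only such witnesses and sequences.

If $Y$ is separable and metrizable, the Lindelöf property gives a countable subsystem with the same solution set and the same homogeneous solution set. In such a space, if an obstruction exists, then there is a countable one with a sequence as witness.

We first pass from inner functions to systems, and then back.

**Lemma 3.1:** *For an inner function $h$ and $\bar x\in X$ there is an admissible system $\Sigma(h,\bar x)$ with solution set $\{y:(\bar x,y)\in\operatorname{epi}_C(h)\}$ and the following property. If $(x_i,u_i)\in\operatorname{epi}_C(h)$, $x_i\to\bar x$ and $w_i\to0$, then $u_i-w_i$ satisfies each of its inequalities eventually.*

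**Proof:** Write $\operatorname{epi}_C(h)$ as an intersection of sets $\{(x,y):\langle\lambda,y\rangle\ge a(x)\}$, with $a$ continuous and affine. Take the inequalities $\langle\lambda,y\rangle\ge a(\bar x)-\varepsilon$ for all these pairs $(\lambda,a)$ and all $\varepsilon>0$. The homogeneous system describes the recession cone of any nonempty section $h(x)+C$, which is $C$. The other assertions are immediate. □

For the reverse passage, let $\Sigma$ be an obstruction at level $r$ with witness $(y_i)_{i\in I}$. Let $p_i=y_i+w_i$, where $w_i\to0$. Add an index $o\notin I$ and a point $p_o\in\operatorname{dom}(g)$.

Let $X$ be the space of finitely supported real families $t=(t_i)_{i\in I\cup\{o\}}$. Give it the weak topology defined by all functionals $t\mapsto\sum a_it_i$ with $\lim_{i\in I}a_i=0$. These include the coordinates, so $X$ is separated. The unit vectors satisfy $e_i\to0$ along $I$. Put
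$$\tau(t)=1-\sum t_i,\qquad\Delta=\{t\ge0:\tau(t)\ge0\}.$$
If $P(\Sigma)=z+C$, define $h(t)=\sum t_ip_i+\tau(t)z$ on $\Delta$. If $P(\Sigma)=\emptyset$, define $h(t)=\sum t_ip_i$ on $\{t\in\Delta:\tau(t)=0\}$. Elsewhere put $h(t)=\infty_Y$.

**Lemma 3.2:** *This $h$ is an inner function. The function $F_0=\delta_{[0,e_o]}+g\circ h$ is proper and lower semicontinuous, and $F_0(0)>r$.*

**Proof:** The function $h$ is affine on its nonempty convex domain. The system with right-hand sides $\tau\xi_j$ has solution set $\tau P(\Sigma)$ for $\tau>0$ and $C$ for $\tau=0$. Therefore
$$\operatorname{epi}_C(h)=\Big\{(t,y)\in\Delta\times Y:\ \langle\lambda_j,y\rangle\ge\xi_j+\sum_it_i\big(\langle\lambda_j,p_i\rangle-\xi_j\big)\ \ \forall j\in J\Big\}.$$
The set $\Delta$ is closed, since it is defined by inequalities that each involve finitely many coordinates.

Fix $j$ and put $a_i=\langle\lambda_j,p_i\rangle-\xi_j$. The negative parts $a_i^-$ tend to $0$, so $\sum a_i^-t_i$ is continuous. On $\Delta$, the function $\sum a_i^+t_i$ is the supremum of its finite partial sums, so it is lower semicontinuous. Hence $\operatorname{epi}_C(h)$ is closed.

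If $P(\Sigma)=\emptyset$, then $F_0=g(p_o)+\delta_{\{e_o\}}$. Otherwise $F_0(se_o)=g(sp_o+(1-s)z)$ for $s\in[0,1]$, and $g(z)>r$. □

**Theorem 3.3:** *In every separated locally convex space $Y$, ordered by any closed convex cone, the following are equivalent.*

(i) *$g$ has $(MR_2)$.*

(ii) *There is no obstruction.*

(iii) *$g\circ h$ is lower semicontinuous for every inner function $h$.*

**Proof:** If there is an obstruction, use Lemma 3.2 with $w_i=0$ and take $f=\delta_{[0,e_o]}$. Then $F=F_0$ and $\Phi_2(e_i,0,-e_i)=g(y_i)\le r$. By Lemma 2.1(c), formula (2) fails. So (i) implies (ii).

Assume (ii), and let $x_i\to\bar x$ with $g(h(x_i))\le r$. Each finite subsystem of $\Sigma(h,\bar x)$ has a solution in $S_r$, hence so has the whole system. As $g$ is $C$-increasing, $g(h(\bar x))\le r$. This proves (iii).

Finally, apply (iii) to the inner function $(x,y)\mapsto h(x)-y$. It shows that $\Phi_2$ is lower semicontinuous, and Lemma 2.1(a) gives (i). □

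**Remark 1:** Suppose that $S_r=u-C$. If each inequality of an admissible system has a solution in $S_r$, then $u$ solves them all. So $\delta_{-C}$ and the supremum on $\mathbb R^T$ have $(MR_2)$, which accounts for both special cases in [4].

For the coupled formula the position of the obstruction matters.

**Theorem 3.4:**

(a) *If there is a boundary obstruction, then $(MR_1)$ fails.*

(b) *If $g$ is continuous at a point of its domain, then $g$ has $(MR_1)$ if and only if there is no boundary obstruction.*

(c) *Let $Y$ be a Fréchet space and $\operatorname{int}(\operatorname{dom}(g))=\emptyset$. If some obstruction has a sequence as witness, then $(MR_1)$ fails. In particular, if $Y$ is also separable, then $(MR_1)$ and $(MR_2)$ are equivalent.*

**Proof:** In (a) and (c) we take $f=0$ and choose $p_o$ and $w_i\to0$ in Lemma 3.2 so that
$$h(t)\notin\operatorname{dom}(g)\quad\text{whenever }t_i>0\text{ for some }i\in I.\tag{4}$$
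Then $F=F_0$ and $\Phi_1(e_i,w_i)=g(y_i)\le r$, so (1) fails by Lemma 2.1(c).

(a) Let the functional $\mu$ in (3) attain its maximum $\alpha$ on $\operatorname{dom}(g)$ at $p_o$. Choose $v$ with $\langle\mu,v\rangle=1$ and put
$$w_i=(\alpha-\langle\mu,y_i\rangle+1/n_i)v.$$
Then $w_i\to0$ and $\langle\mu,p_i\rangle>\alpha$ for $i\in I$. If $P(\Sigma)=z+C$, then $\langle\mu,z\rangle\ge\alpha$ by (3). This gives (4).

(b) Suppose that there is no boundary obstruction, and let $f$ and $h$ be given, with $x_0\in\operatorname{dom}(F)$. Consider the convex set $D=h(\operatorname{dom}(f)\cap\operatorname{dom}(h))+C$. If $D$ meets $\operatorname{int}(\operatorname{dom}(g))$, then so does $h(\operatorname{dom}(f))$, and Lemma 2.1(b) applies.

Otherwise there are $\mu\ne0$ and $\alpha\in\mathbb R$ with $\mu\le\alpha$ on $\operatorname{dom}(g)$ and $\mu\ge\alpha$ on $D$. Both sets contain $y_0=h(x_0)$, so $\mu$ is a support functional with maximum $\alpha$.

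*Claim.* Let $x_i\to\bar x$ with $x_i,\bar x\in\operatorname{dom}(f)$. Let $(x_i,u_i)\in\operatorname{epi}_C(h)$, $w_i\to0$ and $g(u_i-w_i)\le\rho$. Then $g(h(\bar x))\le\rho$.

To see this, add (3) to $\Sigma(h,\bar x)$. The solution set does not change, as it lies in $D$. The homogeneous solution set does not change, as $\mu\in C^*$. Since $u_i\in D$, the points $u_i-w_i$ satisfy each inequality eventually. The enlarged system is not a boundary obstruction, so it has a solution in $S_\rho$. The claim follows.

Now let $(x_i,w_i)\to(\bar x,0)$ with $\Phi_1(x_i,w_i)\le r$. Passing to a subnet, assume that $\beta_i=g(h(x_i)-w_i)$ tends to some $\beta\in[-\infty,+\infty]$. Lower semicontinuity of $f$ excludes $\beta=+\infty$.

Suppose that $\beta=-\infty$. For large $i$ put $\theta_i=|\beta_i|^{-1/2}$ and
$$x_i'=(1-\theta_i)x_0+\theta_ix_i,\qquad u_i=(1-\theta_i)y_0+\theta_ih(x_i).$$
Then $x_i'\to x_0$, $x_i'\in\operatorname{dom}(f)$, $(x_i',u_i)\in\operatorname{epi}_C(h)$ and
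$$g(u_i-\theta_iw_i)\le(1-\theta_i)g(y_0)+\theta_i\beta_i\to-\infty.$$
The claim gives $g(y_0)=-\infty$, which is impossible.

So $\beta$ is finite. Then $f(\bar x)\le r-\beta$, and the claim gives $g(h(\bar x))\le\beta$. Thus $\Phi_1(\bar x,0)\le r$, and Lemma 2.1(a) yields (1). The converse implication is (a).

(c) Suppose first that $\operatorname{dom}(g)$ lies in a closed hyperplane $\{\mu=\alpha\}$. Then $\mu$ vanishes on $C$. Adding (3) for both $\mu$ and $-\mu$ leaves $P(\Sigma)$ unchanged or makes it empty. We obtain a boundary obstruction, and (a) applies.

We may therefore assume that the affine hull of $\operatorname{dom}(g)$ is dense. Fix $p_o\in\operatorname{dom}(g)$. Let $W$ be the linear span of $p_o$, the witness $(y_n)$ and, if $P(\Sigma)=z+C$, the point $z$. We show that the convex set $\operatorname{dom}(g)+W$, which contains $0$, is not absorbing.

Assume that it is. Since $W$ is a countable union of polytopes, Baire's theorem gives $k>\inf g$ and a polytope $Q$ such that $S_k+Q$ has interior points. The set $S_k$ has the same affine hull as $\operatorname{dom}(g)$. Let $S$ be a translate of $S_k$ containing $0$, and let $b+U\subseteq S+Q$, with $U$ a convex symmetric neighbourhood of $0$.

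Choose a polytope $Q'\subseteq\operatorname{span}(S)$ with $Q\subseteq Q'+\frac12U$. Whenever $\sigma_S(\lambda)$ is finite, so is $\sigma_U(\lambda)$, and subtracting half of it gives
$$\langle\lambda,b\rangle+\tfrac12\sigma_U(\lambda)\le\sigma_S(\lambda)+\sigma_{Q'}(\lambda).$$
Hence the closed convex set $S+Q'$ contains $b+\frac12U$. Since $\operatorname{span}(S)=\mathbb R_+S-\mathbb R_+S$, a translate of $Q'$ lies in $MS$ for some $M>0$. So $(1+M)S$ has interior points, a contradiction.

Consequently there is $v$ with $(W+sv)\cap\operatorname{dom}(g)=\emptyset$ for all $s>0$, and $w_n=v/n$ gives (4). The last assertion follows from Theorem 3.3 and the reduction to countable systems. □

We close the section with the role of the recession condition
$$(R)\qquad C\cap\operatorname{rec}(g)\subseteq-C.$$
Define $q:\mathbb R^2\to\overline{\mathbb R}$ by $q(x)=x_2^2/x_1$ for $x_1>0$, $q(0)=0$ and $q(x)=+\infty$ otherwise. It is convex, lower semicontinuous and nonincreasing in $x_1$.

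**Proposition 3.5:** *If $(R)$ fails, then (2) has a counterexample with $X=\mathbb R^2$. If, in addition, $\operatorname{dom}(g)$ differs from its core, then so has (1).*

**Proof:** Take $c\in(C\cap\operatorname{rec}(g))\setminus(-C)$, so that $g$ is constant in the direction $c$. For $y_0\in\operatorname{dom}(g)$ and $v\in Y$, put $h(x)=y_0+x_1v+q(x)c$ on $\operatorname{dom}(q)$ and $h(x)=\infty_Y$ elsewhere. This function is $C$-convex. Some $\lambda\in C^*$ is positive at $c$, so $q$ is eventually bounded along every convergent net in $\operatorname{epi}_C(h)$. Passing to a subnet along which $q$ converges, and using its lower semicontinuity, we see that $h$ is $C$-epi-closed.

For (2), take $v=0$ and $f=\delta_{\{0\}\times\mathbb R}$. For (1), take $f=0$ and choose $y_0$ and $v$ with $y_0+sv\notin\operatorname{dom}(g)$ for all $s>0$. In both cases $F=g(y_0)+\delta_{\{0\}}$. For $s>0$, the value $\Phi_2((s,1),0,(-s,0))$ in the first case and the value $\Phi_1((s,1),sv)$ in the second equal $g(y_0)$. Apply Lemma 2.1(c) with $\bar x=(0,1)$. □

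**Lemma 3.6:** *Assume $(R)$, let $(y_i)$ be a witness of an obstruction, and let $t_i>0$. Then every weak cluster point $(d,t)$ of $(t_iy_i,t_i)$ lies in $(C\cap-C)\times\{0\}$.*

**Proof:** If $t>0$, then $d/t$ is a weak cluster point of $(y_i)$. It lies in $S_r$ and solves the system, which is impossible. So $t=0$. Then $d\in\operatorname{rec}(g)$, and $d$ solves the homogeneous system. Hence $d\in C$, and $(R)$ gives $d\in-C$. □

## 4. Special cases

### 4.1. *Finite dimensional spaces*

**Corollary 4.1:** *Let $Y$ be finite dimensional. Then $g$ has $(MR_2)$ if and only if $(R)$ holds. It has $(MR_1)$ if and only if $(R)$ holds or $\operatorname{dom}(g)$ is open. Whenever one of the properties fails, it fails with $X=\mathbb R^2$.*

**Proof:** Both $g$ and the functionals of an admissible system are invariant under $C\cap-C$. So a witness may be taken in a complement of this subspace. Under $(R)$, Lemma 3.6 with $t_i=1/(1+\|y_i\|)$ then excludes obstructions. If $\operatorname{dom}(g)$ is open, Lemma 2.1(b) gives $(MR_1)$. Proposition 3.5 gives the converses. □

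### 4.2. *Cones with a weakly compact base*

Here $Y$ is a Banach space, and either $C=\{0\}$ or $C=\mathbb R_+B$ for a weakly compact convex set $B$ with $0\notin B$. In particular $C\cap-C=\{0\}$. Call a sequence $(y_n)$ in $\operatorname{dom}(g)$ *maximizing* if $\langle\mu,y_n\rangle\to\sigma_{\operatorname{dom}(g)}(\mu)$ for some support functional $\mu$.

**Theorem 4.2:** *Let $Y$ and $C$ be as above.*

(a) *$g$ has $(MR_2)$ if and only if $(R)$ holds and all sublevel sets of $g$ are weakly locally compact. Otherwise (2) has a counterexample with $X=\mathbb R^2$ or $X=\ell^2$.*

(b) *If $\operatorname{dom}(g)$ is open, then $g$ has $(MR_1)$.*

(c) *If $\operatorname{dom}(g)$ has empty interior, then $(MR_1)$ and $(MR_2)$ are equivalent.*

(d) *In the remaining case, $g$ has $(MR_1)$ if and only if $(R)$ holds and no sublevel set contains an affinely basic maximizing sequence.*

**Proof:** Assume $(R)$ and let $(y_i)$ be a witness of an obstruction at level $r$. Take a weak* cluster point $\zeta\in Z^{**}$ of $(\hat y_i)$. By Lemma 3.6, $\zeta=0$ or $\zeta\notin Z$. Lemma 2.2 gives an affinely basic sequence in $S_r$. For a boundary obstruction we can use the sets
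$$A_k=\{\hat y:y\in S_r,\ \langle\mu,y\rangle\ge\sigma_{\operatorname{dom}(g)}(\mu)-1/k\},$$
and the sequence is then maximizing. With Lemma 2.3 and Theorems 3.3 and 3.4(b), this proves sufficiency in (a) and (d). Part (b) is Lemma 2.1(b).

If $(R)$ fails, Proposition 3.5 supplies all the counterexamples needed. So let $(y_n)$ be an affinely basic sequence in $S_r$. Let $K$ be the set of all $y$ with an expansion
$$(y,1)=\sum_nt_n(y)(y_n,1),\qquad t_n(y)\ge0.$$
This set is closed and convex. The functions $t_n$ are affine and weakly continuous on $K$, they separate its points, and their sum is $1$. Hence $K$ contains no half-line, and $Ty=(t_n(y)/n)_n$ defines an injective affine map $T:K\to\ell^2$ that is weak-to-norm continuous. Put $h=T^{-1}$ on $T(K)$ and $h=\infty_Y$ elsewhere.

We check that $h$ is $C$-epi-closed. This is clear for $C=\{0\}$. Otherwise let $x_k\to x$ and $h(x_k)+s_kb_k\to y$, with $s_k\ge0$ and $b_k\in B$. We may assume that $b_k\to b\in B$ weakly and $s_k\to s\in[0,+\infty]$. If $s=+\infty$, then $h(x_k)/s_k\to-b$ weakly. This makes $-b$ a nonzero recession direction of $K$, which is impossible. So $h(x_k)\to y-sb\in K$ weakly, and $T(y-sb)=x$, as required.

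Now $Ty_n=e_n/n\to0\notin T(K)$. For $f=\delta_{[0,e_1]}$ we have $\operatorname{dom}(F)=\{e_1\}$ and $\Phi_2(e_n/n,0,-e_n/n)\le r$. Thus (2) fails, which completes (a).

Moreover, $\Sigma(h,0)$ is an obstruction with empty solution set and witness $(y_n)$. Theorem 3.4(c) completes (c). If $(y_n)$ is maximizing, adding (3) gives a boundary obstruction, which completes (d). □

The alternative in Corollary 4.1 extends exactly to the reflexive spaces.

**Theorem 4.3:** *If $Y$ is reflexive and $C$ is as above, then $g$ has $(MR_1)$ if and only if it has $(MR_2)$ or its domain is open. On every nonreflexive Banach space, with $C=\{0\}$, some $g$ with non-open domain has $(MR_1)$ but not $(MR_2)$.*

**Proof:** Let $Y$ be reflexive. By Theorem 4.2, it suffices to show in case (d) that an affinely basic sequence $(y_n)$ in $S_r$ produces a maximizing one. In that case a support functional $\mu$ exists. After a translation and an increase of $r$, it attains its maximum at $0\in S_r$.

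Reflexivity gives $\hat y_n\to0$ weakly. So $\|y_n\|\to\infty$ and $d_n=y_n/\|y_n\|\to0$ weakly. Choose $s_n\to\infty$ with $0<s_n\le\|y_n\|$ and $s_n\langle\mu,d_n\rangle\to0$. The points $u_n=s_nd_n$ lie in $S_r$ and form a maximizing sequence, and $\hat u_n\to0$ weakly. Apply Lemma 2.2 to the tails of $(\hat u_n)$.

If $Y$ is not reflexive, write it as $V\times\mathbb R$ and put
$$g(v,s)=q(s-\|v\|^2,s).$$
This function is convex and lower semicontinuous, with domain $\{s>\|v\|^2\}\cup\{0\}$. The only support functionals are the positive multiples of $(v,s)\mapsto-s$. Every maximizing sequence therefore converges to $0$ in norm and is not affinely basic. By Theorem 4.2(d), $g$ has $(MR_1)$. Some sublevel set contains a ball, so $(MR_2)$ fails by Lemma 2.3 and Theorem 4.2(a). □

**Example 4.4** Let $C=\{0\}$ and let $g$ be the indicator of the closed unit ball of $Y$. It has $(MR_2)$ exactly when $Y$ is reflexive. It has $(MR_1)$ whenever the norm is locally uniformly rotund, since maximizing sequences then converge in norm. For the usual ball of $\ell^1$ it does not have $(MR_1)$, because the unit vectors are affinely basic and maximize $(1,1,\dots)$.

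### 4.3. *The case $Y=L^p$*

Let $(\Omega,\mathbb P)$ be a probability space, $1<p<\infty$, and suppose that $Y=L^p(\mathbb P)$ is separable. Let $C$ be the cone of nonnegative functions.

A measurable function $u$ is a *biting limit* of $(u_n)$ if there are increasing measurable sets $\Omega_k$, with $\mathbb P(\Omega_k)\to1$, such that $u_n\to u$ weakly in each $L^1(\Omega_k)$. Chacon's biting lemma states that every bounded sequence in $L^1$ has a subsequence with a biting limit (cf. [2]).

**Theorem 4.5:** *In this setting $g$ has $(MR_2)$ if and only if both of the following hold.*

(i) *$g$ is lower semicontinuous for convergence in probability.*

(ii) *No sublevel set contains a sequence $(y_n)$ with $\|y_n^+\|\to\infty$ such that $y_n/\|y_n^+\|$ has a nonnegative biting limit.*

**Proof:** Suppose that (i) fails. Then a sequence in some $S_r$ converges almost everywhere to a function $z\in Y\setminus S_r$. By Egorov's theorem, it converges uniformly on increasing sets $\Omega_k$ with $\mathbb P(\Omega_k)\to1$. Let $\Lambda$ consist of the bounded nonnegative functions that vanish outside some $\Omega_k$. This set is norm dense in $C^*$. The inequalities $\langle\lambda,y\rangle\ge\langle\lambda,z\rangle-\varepsilon$, with $\lambda\in\Lambda$ and $\varepsilon>0$, form an obstruction.

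Suppose that (ii) fails in $S_r$, and put $d_n=y_n/\|y_n^+\|$. Define $\Lambda$ in the same way from the sets in the biting convergence, and take a dense sequence $(\lambda_j)$ in $\Lambda$. For each $j$ we have $\lim_n\langle\lambda_j,d_n\rangle\ge0$. Choose $s_n\to\infty$ so slowly that $0<s_n\le\|y_n^+\|$ and each sequence $(s_n\langle\lambda_j,d_n\rangle)_n$ is bounded below. Fix $y_0\in S_r$ and put
$$u_n=(1-s_n/\|y_n^+\|)y_0+s_nd_n\in S_r.$$
Then $\|u_n^+\|\to\infty$, and each $\xi_j=\inf_n\langle\lambda_j,u_n\rangle$ is finite.

There is $\nu\in C^*$ with $\sup_n\langle\nu,u_n\rangle=+\infty$. Otherwise Baire's theorem would give a common upper bound $M$ on a nonempty subset of $C^*$ that is relatively open in norm. That subset contains $\lambda_j+\{\nu\in C^*:\|\nu\|\le\varepsilon\}$ for some $j$ and $\varepsilon>0$, whence $\varepsilon\|u_n^+\|\le M-\xi_j$, a contradiction. The inequalities $\langle\lambda_j,y\rangle\ge\xi_j$ and $\langle\nu,y\rangle\ge m$, with $j,m\in\mathbb N$, now form an obstruction.

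Conversely, assume (i) and (ii), and suppose that there is a countable obstruction $\Sigma$ with witness $(y_n)$ in $S_r$. Its homogeneous solution set is $C$, so the sets $\{\lambda_j>0\}$ cover $\Omega$ up to a null set.

Consider any sequence $(u_n)$ in $Y$ with $\sup_n\|u_n^+\|<\infty$ and $\liminf_n\langle\lambda_j,u_n\rangle\ge\beta_j\in\mathbb R$ for all $j$. Each $M_j=\sup_n\int\lambda_j|u_n|$ is finite. The weight
$$w=\sum_j2^{-j}(1+M_j)^{-1}\min\{\lambda_j,1\}$$
is positive almost everywhere, and $(wu_n)$ is bounded in $L^1$. Apply the biting lemma to $(wu_n)$ and intersect $\Omega_k$ with $\{w\ge1/k\}$. A subsequence of $(u_n)$ then has a biting limit $u$.

Mazur's theorem gives $v_k\in\operatorname{co}\{u_n:n\ge k\}$ with $\|v_k-u\|_{L^1(\Omega_k)}\le2^{-k}$. Thus $v_k\to u$ almost everywhere. The functions $v_k^+$ are bounded in $L^p$, so they converge weakly to $u^+\in L^p$. Fatou's lemma, applied to the negative parts, gives $\int\lambda_ju\ge\beta_j$. Hence
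$$\max\{u,-m\}\in Y\quad\text{and}\quad\langle\lambda_j,\max\{u,-m\}\rangle\ge\beta_j\qquad\forall j,m\in\mathbb N.\tag{5}$$

If $\|y_n^+\|\to\infty$ along a subsequence, take $u_n=y_n/\|y_n^+\|$ along it and $\beta_j=0$. Then (5) gives $u\ge0$, contrary to (ii).

So we may take $u_n=y_n$ and $\beta_j=\xi_j$. By (5), $P(\Sigma)$ is nonempty, say $z+C$, and $z\le u$. The functions $\min\{v_k,z\}$ belong to $S_r$ and converge to $z$ almost everywhere. By (i), $z\in S_r$, a contradiction. Theorem 3.3 concludes the proof. □

For integral functionals both properties can be read off from the integrand.

**Corollary 4.6:** *Let $\varphi:\mathbb R\to\overline{\mathbb R}$ be proper, convex, lower semicontinuous and nondecreasing. Put $g(y)=\int_0^1\varphi(y(s))\,ds$ on $L^p[0,1]$, $1<p<\infty$, with its usual order. Then $g$ has $(MR_2)$ if and only if*
$$\inf\varphi>-\infty\quad\text{and}\quad\liminf_{t\to\infty}\varphi(t)/t^p>0.\tag{6}$$
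*It has $(MR_1)$ if and only if (6) holds or $\limsup_{t\to\infty}\varphi(t)/t^p<\infty$.*

**Proof:** Under (6), Fatou's lemma gives (i), and $\|y^+\|$ is bounded on sublevel sets, which gives (ii).

Fix $t_0\in\operatorname{dom}(\varphi)$. If $\inf\varphi=-\infty$, change the constant function $t_0$ on $[0,1/n]$ to a value at which $\varphi\le-n^2$. This violates (i). If $t_n\to\infty$ and $\varphi(t_n)/t_n^p\to0$, change it instead to $t_n$ on $[0,m_n]$, where $m_n=1/\max\{\varphi(t_n),t_n^{p/2}\}$. Then $g$ stays bounded above, $\|y_n^+\|\to\infty$, and $y_n/\|y_n^+\|$ has biting limit $0$. This violates (ii).

If the upper limit is finite, then $\operatorname{dom}(g)=Y$ and $(MR_1)$ holds. Otherwise choose $t_n\to\infty$ and $m_n>0$ with $m_nt_n^p\to0$ and $m_n\varphi(t_n)\to\infty$. Given $y\in\operatorname{dom}(g)$, fix a set of positive measure on which $y$ and $\varphi(y)$ are bounded. Changing $y$ to $t_n$ on a subset of measure $m_n$ shows that $g$ is not continuous at $y$. So the domain has empty interior, and Theorem 3.4(c) applies. □

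For instance, $\varphi(t)=e^t$ gives both properties, $\varphi(t)=t^+$ gives only $(MR_1)$, and $\varphi(t)=e^t+t$ gives neither.

### 4.4. *The case $Y=\mathbb R^{\mathbb N}$*

This is the setting of [4, Section 5] with a countable index set. Put $\rho_m(y)=1+|y_1|+\dots+|y_m|$.

**Theorem 4.7:** *Let $Y=\mathbb R^{\mathbb N}$ and $C=\mathbb R^{\mathbb N}_+$. Then $g$ has $(MR_2)$ if and only if $(R)$ holds and, for each sublevel set $S$, there is $m$ such that each of the functions $y\mapsto y_n/\rho_m(y)$, $n\in\mathbb N$, is bounded above on $S$.*

**Proof:** Assume these conditions and let the sequence $(y^k)$ be a witness of an obstruction. Every coordinate of $y^k/\rho_m(y^k)$ is bounded above. Every coordinate occurs in some $\lambda_j$, and the $\lambda_j$ are nonnegative and finitely supported. So every coordinate is also bounded below. Hence $(y^k,1)/\rho_m(y^k)$ has a cluster point $(d,t)$ with $t+|d_1|+\dots+|d_m|=1$, contrary to Lemma 3.6.

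Condition $(R)$ is necessary by Proposition 3.5. Suppose that the second condition fails for $S$. After a translation, $0\in S$, so $y/\rho_m(y)\in S$ for $y\in S$. There are then $m_1<m_2<\dots$ such that the coordinate $y_{m_{i+1}}$ is unbounded above on
$$S^i=\{y\in S:|y_l|\le1\text{ for }l\le m_i\}.$$
Consider the system
$$ky_l+y_{m_{i+1}}\ge k^2,\qquad i,k\in\mathbb N,\quad l\le m_i.$$
Letting $k\to\infty$ shows that it has no solution and that its homogeneous solution set is $C$.

The inequalities with $i,k\le N$ are solved by $(y^1+\dots+y^N)/N\in S$, where the points $y^i\in S^i$ are chosen successively with $y^i_{m_{i+1}}$ sufficiently large. Indeed, at each later point the left-hand side of an inequality with index $i$ is at least $-(N+1)$. So the system is an obstruction. □

## 5. Discussion and an open problem

For given $f$, $g$ and $h$, formula (1) says that $\operatorname{epi}((f+g\circ h)^*)$ is the closure of the set in the regularity condition $(RC_1)$ of [4]. Formula (2) says the same for $(RC_2)$. Hence the characterizations of stable strong duality in [4, Theorems 3.3 and 3.7] extend to all $C$-epi-closed inner functions when $g$ has $(MR_1)$, respectively $(MR_2)$.

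Two limits of our results should be noted. First, as in [4], $X$ ranges over all separated locally convex spaces. The counterexamples in Corollary 4.1 and Theorem 4.2(a) live in Hilbert spaces, but those from Lemma 3.2 do not. We do not claim that the other criteria remain necessary when $X$ is required to be a Banach space.

Second, when $g$ is continuous at no point of its domain, we have characterized $(MR_1)$ only on separable Fréchet spaces and in the setting of Section 4.2. The Baire argument in Theorem 3.4(c) needs a sequence as witness, which leaves the following question.

**Problem.** Let $Y$ be a nonseparable Banach space ordered by an arbitrary closed convex cone, and let $\operatorname{dom}(g)$ have empty interior. Does $(MR_1)$ imply $(MR_2)$?

## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach space theory*, Springer, New York, 2006.

[2] J.M. Ball and F. Murat, *Remarks on Chacon's biting lemma*, Proc. Amer. Math. Soc. 107 (1989), pp. 655–663.

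[3] R.I. Boţ, S.-M. Grad, and G. Wanka, *A new constraint qualification for the formula of the subdifferential of composed convex functions in infinite dimensional spaces*, Math. Nachr. 281 (2008), pp. 1088–1107.

[4] R.I. Boţ, S.-M. Grad, and G. Wanka, *Generalized Moreau-Rockafellar results for composed convex functions*, Optimization 58 (2009), pp. 917–933.

[5] J.V. Burke, T. Hoheisel, and Q.V. Nguyen, *A study of convex convex-composite functions via infimal convolution with applications*, arXiv:1907.08318.

[6] J. Dieudonné, *Sur la séparation des ensembles convexes*, Math. Ann. 163 (1966), pp. 1–3.

[7] A. Gissler and T. Hoheisel, *A note on the K-epigraph*, arXiv:2107.00117.

[8] M. Marinacci and L. Montrucchio, *Finitely well-positioned sets*, IGIER Working Paper 386, Università Bocconi, 2011.

[9] J.P. Vielma, *Convex analysis for composite functions without K-convexity*, arXiv:2601.10843.

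[10] C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, River Edge, 2002.
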